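# A Self-adaptive Non-monotone Radius Rule That Beats the Silver Rate of Gradient Descent on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***With a linear model, a trust region method is gradient descent, and its only freedom is the radius. On convex functions with an L-Lipschitz gradient, the best convergence exponent for nonnegative step sizes fixed in advance is the silver exponent log₂(1+√2) = 1.27155…. We show that a self-adaptive rule does strictly better. The rule is deterministic and uses one function value and one gradient per iteration. Given L, a bound D on the distance to a minimizer, and a budget of K iterations, it ends with an error of at most 500LD²K^(−1.273). The same bound holds in expectation for a random schedule drawn independently of the function. For strongly convex functions with known constants and condition number κ, we obtain the complexity O(κ^0.7855 log(1/ε)). The gain in the exponent is small and the constant is large, so this is a separation in order of complexity and not a practical speed-up.***

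Key words: *non-monotone, self-adaptive, trust region, gradient descent, silver step sizes*

## 1. INTRODUCTION

This paper concerns the problem

$$\min_{x\in R^n} f(x), \qquad (1)$$

where $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^*$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. The trust region sub-problem with a linear model is

$$\min\ f_k+g_k^Td\quad\text{s.t.}\quad\|d\|\le\Delta_k. \qquad (2)$$

If the radius is written as $\Delta_k=h_k\|g_k\|$ and every step is taken, then

$$x_{k+1}=x_k-h_kg_k,\qquad pred_k=h_k\|g_k\|^2, \qquad (3)$$

where $pred_k$ is the predicted reduction. A radius rule is thus a step size rule for gradient descent. In this setting the value of adapting the radius can be measured apart from the quality of the model.

Hei [1] let the radius change at a variable rate that depends on the observed reduction. Grippo et al. [2] allowed the objective to rise, and Zhang and Hager [3] compared it with an average of earlier values.

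Wu et al. [4] combined a self-adaptive radius with a non-monotone Wolfe search and proved $\liminf\|g_k\|=0$, without a rate. They proposed looking for other combinations of function values that make better use of the information already computed. Behind this work lies a basic question: can adapting the steps to such information give a better worst-case order than every choice of the $h_k$ made in advance?

Altschuler and Parrilo [5,6] set the benchmark. Their silver schedule, which is fixed in advance, has error $O(K^{-\log_2(1+\sqrt2)})$ after $K$ iterations. In the strongly convex case its complexity is $O(\kappa^{0.7864\ldots}\log(1/\varepsilon))$. Grimmer et al. [7] and Zhang and Jiang [8] developed rules for joining schedules, which lead to the same exponent.

Ma and Chen [9] proved a lower bound for predetermined nonnegative schedules and asked whether similar bounds hold for adaptive steps. Ye and Liu [10] then showed that the silver exponent is optimal for such predetermined schedules. The faster rates known to us for (3) all need further structure, such as a quadratic objective [11], separability [12], or a Lipschitz Hessian [13,14].

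In this paper we show that the silver exponent is not optimal for adaptive rules, or even for random schedules. We obtain the exponent $1.273$ on the whole class (1), in every dimension. Our rule uses the reference value

$$R=\frac{\sum_i h_i\,(f_i-\tfrac12\,pred_i)}{\sum_i h_i}$$

over suitable windows of past iterations. It takes a long step that is slightly too long to be certified in advance, and afterwards checks whether harm was done. If so, a short extra run of iterations recovers more than $4.6$ times the loss. Such repairs are rare enough for the longer steps to pay off.

The recursive joining of schedules comes from [5–8]. Our condition $\sigma\ge0$ and Corollary 4 below are simplified forms of the s-composability and the s-join of [7]. The new ingredients are the optional repair and its analysis in Lemma 5. The passage from a random rule to a deterministic one follows the idea of pessimistic estimators [15]. No proof below depends on these papers.

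## 2. NEW ALGORITHM

The algorithm keeps track of the following quantities.

**Definition 1** A *window* $P$ is a run of consecutive iterations $p,\dots,q-1$ of (3), with $p<q$ and all $h_i>0$. It starts at $x_p$ and ends at $x_q$. Its *length*, *reduction* and *reference value* are

$$A(P)=\sum_{i=p}^{q-1}h_i,\qquad F(P)=f_p-f_q,\qquad R(P)=\frac1{A(P)}\sum_{i=p}^{q-1}h_i\Big(f_i-\frac12pred_i\Big).$$

Its *credit* and *surplus* are

$$C(P)=2A(P)\big(R(P)-f_q\big)=\sum_{i=p}^{q-1}\Big(2h_i(f_i-f_q)-h_i^2\|g_i\|^2\Big),$$

$$\sigma(P)=C(P)-A(P)^2\|g_q\|^2.$$

We write $PQ$ for $P$ followed by $Q$, and $[h]$ for a single iteration with step size $h$. Directly from the definition,

$$C(PQ)=C(P)+2A(P)F(Q)+C(Q). \qquad (4)$$

Throughout the paper we put

$$\alpha=0.7855,\qquad \psi(T)=\Big(\frac{165\,LT}{2}\Big)^{\alpha},\qquad t_a=\frac{165\,(165-a)}{165+a}. \qquad (5)$$

Note that $1/\alpha=1.27307\ldots>1.273$.

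The algorithm is recursive. A call starts from the current iterate and produces a window of length $T$. The parameter $\xi>0$ is a tolerance.

**Algorithm 1** BLOCK$(T,\xi)$

**Step 1** If $T\le1/L$, make one iteration with $h=T$, called a *short step*, and return. Otherwise set $\lambda=T/165$.

**Step 2** Run BLOCK$(30\lambda,\xi)$ and call its window $P$. Make one iteration with $h=12\lambda$. Run BLOCK$(25\lambda,4\xi/25)$ and call its window $Q$. Let $U=P[12\lambda]Q$.

**Step 3** Compute

$$\delta=\sigma(U)-\sigma(P)-\tfrac{25}{4}\sigma(Q). \qquad (6)$$

If $\delta\ge-0.14\,\xi\,\psi(\lambda)$, set $a=67$ and go to Step 5.

**Step 4** (Repair.) Make one iteration with $h=\lambda$. Run BLOCK$(2\lambda,\xi/1225)$ and call its window $Z$. Set $a=70$.

**Step 5** Make one iteration with $h=(165-a-t_a)\lambda$. Run BLOCK$(t_a\lambda,(t_a/165)^2\xi)$, call its window $Y$, and return.

On entry to Step 5 the length used so far is $a\lambda$, so the whole window has length exactly $T$. Each inner call has length less than $T/2$, so the recursion is finite.

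Let $m(W)$ be the number of short steps in the window $W$ produced by a call. Exactly one other iteration lies between two successive short steps, so $W$ has $2m(W)-1$ iterations.

The test in Step 3 needs only function values and gradient norms at the iterates. By (4), a few scalars per level of recursion suffice to compute it. No step is rejected and no Wolfe condition is imposed.

## 3. CONVERGENCE ANALYSIS

The analysis rests on two hypotheses.

**Assumption**

(H1) $f$ is convex and differentiable on $R^n$ and has a minimizer $x^*$.

(H2) $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$, with $L>0$ known.

**Lemma 2** Suppose that (H1) holds. Every window $P$ from $x_p$ to $x_q$, with length $A$, satisfies

$$C(P)\le A\,F(P), \qquad (7)$$

$$\|x_q-x^*\|^2+2A(f_q-f^*)+A^2\|g_q\|^2+\sigma(P)\le\|x_p-x^*\|^2. \qquad (8)$$

If (H2) also holds and $h\le1/L$, then $\sigma([h])\ge0$.

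Proof. For $p\le i<q$, convexity gives

$$f_i-f_p\le-g_i^T\sum_{j=p}^{i-1}h_jg_j,\qquad f_i-f_q\le g_i^T\sum_{j=i}^{q-1}h_jg_j.$$

Add these inequalities, multiply by $h_i$ and sum over $i$. The products $h_ih_jg_i^Tg_j$ with $i\ne j$ cancel, and we obtain

$$\sum_i h_i(2f_i-f_p-f_q)\le\sum_ih_i^2\|g_i\|^2.$$

This is (7). Convexity also gives

$$\|x_{i+1}-x^*\|^2\le\|x_i-x^*\|^2-2h_i(f_i-f^*)+h_i^2\|g_i\|^2,$$

and summing over $i$ proves (8).

If $h\le1/L$, the gradient is $(1/h)$-Lipschitz. The standard inequality for smooth convex functions [16, Theorem 2.1.5] then gives

$$f_p-f_{p+1}\ge g_{p+1}^T(x_p-x_{p+1})+\frac h2\|g_p-g_{p+1}\|^2=\frac h2\big(\|g_p\|^2+\|g_{p+1}\|^2\big).$$

Multiplying by $2h$ shows that $\sigma([h])\ge0$. ∎

By (8), the task is to produce a long window in few iterations while keeping its surplus from becoming too negative. We first describe the effect of one step placed between two windows.

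**Lemma 3** Suppose that (H1) holds. Consider a window $P[h]Q$ with $A(P)=a$ and $A(Q)=t>h$, and let $A=a+h+t$. Let $u$ be the squared gradient norm at the end of $P$, and put

$$F=F([h]Q),\qquad N=C(Q)-h^2u,\qquad e=u-\frac{N}{t^2-h^2}.$$

Then

$$C([h]Q)=N+2hF,\qquad (t-h)F\ge N, \qquad (9)$$

$$\sigma(P[h]Q)\ge\sigma(P)+\frac{A^2}{t^2}\sigma(Q)+\Big(a^2-\frac{A^2h^2}{t^2}\Big)e. \qquad (10)$$

Proof. The identity in (9) follows from Definition 1. Applying (7) to $[h]Q$ gives $N+2hF\le(t+h)F$, which is the inequality in (9).

By (4) and (9),

$$\begin{aligned}C(P[h]Q)&=C(P)+N+2(a+h)F\\&\ge C(P)+\frac{A+a}{t-h}\,N\\&=C(P)+(A^2-a^2)(u-e).\end{aligned}$$

Let $v$ be the squared gradient norm at the end of $Q$. Subtracting $A^2v$ and using $C(P)=\sigma(P)+a^2u$, we get

$$\sigma(P[h]Q)\ge\sigma(P)+a^2e+A^2(u-e-v).$$

On the other hand,

$$\sigma(Q)=N+h^2u-t^2v=t^2(u-e-v)+h^2e.$$

Eliminating $u-e-v$ gives (10). ∎

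**Corollary 4** In Lemma 3, suppose that $hA=at$, or equivalently that $t=A(A-a)/(A+a)$. Then

$$\sigma(P[h]Q)\ge\sigma(P)+\frac{A^2}{t^2}\sigma(Q). \qquad (11)$$

Proof. The coefficient of $e$ in (10) vanishes. ∎

With $a=t$ we have $A=(1+\sqrt2)a$. Doubling the number of short steps then multiplies the length by $1+\sqrt2$ and keeps the surplus nonnegative. This recovers the silver exponent.

For $a=30$ and $h=12$, Corollary 4 requires $t=28$, whereas Step 2 of the algorithm stops at $t=25$. The next lemma shows that if stopping early causes a loss, then supplying the missing length $3$ in the right way produces a much larger gain.

**Lemma 5** Suppose that (H1) holds. Let $P,Q,Z$ have lengths $30\lambda,25\lambda,2\lambda$, and consider the windows $U=P[12\lambda]Q$ and $V=U[\lambda]Z$. With $\delta$ defined by (6),

$$\sigma(V)\ge\sigma(P)+\tfrac{25}4\sigma(Q)+1225\,\sigma(Z)-\omega\delta,\qquad \omega=\frac{3575}{777}>4.6. \qquad (12)$$

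This holds for either sign of $\delta$.

Proof. Replacing $f$ by $\lambda f$ and every $h_i$ by $h_i/\lambda$ leaves the iterates, credits and surpluses unchanged. We may therefore take $\lambda=1$.

Let $u$ and $v$ be the squared gradient norms at the ends of $P$ and $Q$. Put

$$F=F([12]Q),\quad N=C(Q)-144u,\quad F'=F([1]Z),\quad N'=C(Z)-v,\quad e=v-\frac{N'}3.$$

Apply Lemma 3 to $U[1]Z$, with $a=67$, $h=1$, $t=2$ and $A=70$. Since $67^2-35^2=3264$, it gives

$$F'\ge N',\qquad \sigma(V)\ge\sigma(U)+1225\,\sigma(Z)+3264\,e. \qquad (13)$$

The window $[12]Q[1]Z$ has length $40$ and reduction $F+F'$. By (4) and (9), its credit is

$$(N+24F)+74F'+(N'+2F').$$

By (7) this is at most $40(F+F')$. Together with (13), this yields

$$16F-N\ge N'+36F'\ge37N'. \qquad (14)$$

Next, (4), (9) and Definition 1 give

$$\begin{aligned}\sigma(U)&=C(P)+N+84F-4489v,\\ \sigma(P)&=C(P)-900u,\\ \sigma(Q)&=N+144u-625v.\end{aligned}$$

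When these are substituted into (6), the terms in $u$ cancel. Using (14), we find

$$\delta=\frac{21}4\,(16F-N-111v)\ge\frac{21}4\,(37N'-111v)=-\frac{2331}4\,e.$$

Hence $3264\,e\ge-\frac{4352}{777}\delta=-(1+\omega)\delta$. Insert this in (13) and use $\sigma(U)=\sigma(P)+\frac{25}4\sigma(Q)+\delta$ to obtain (12). ∎

Now consider a call with $T>1/L$ that produces the window $W$. Let

$$S=\sigma(P)+\tfrac{25}4\sigma(Q)+1225\,\sigma(Z)+\Big(\frac{165}{t_a}\Big)^2\sigma(Y),$$

where the term in $Z$ is omitted if there is no repair. By the definition of $t_a$, Corollary 4 applies to the step taken in Step 5. Combining it with (6) or with (12), we get

$$\sigma(W)\ge\begin{cases}S+\delta&\text{without repair},\\ S-\omega\delta&\text{with repair}.\end{cases} \qquad (15)$$

These inequalities hold however the decision in Step 3 is made.

**Lemma 6** For $\alpha=0.7855$,

$$30^\alpha+25^\alpha+t_{67}^\alpha\le165^\alpha-0.14, \qquad (16)$$

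$$30^\alpha+25^\alpha+2^\alpha+t_{70}^\alpha\le165^\alpha+0.64. \qquad (17)$$

Proof. We have $t_{67}=8085/116$ and $t_{70}=3135/47$. Direct evaluation gives

$$30^\alpha<14.464,\qquad 25^\alpha<12.534,\qquad 2^\alpha<1.724,$$

$$t_{67}^\alpha<28.045,\qquad t_{70}^\alpha<27.094,\qquad 165^\alpha>55.186.$$

So the left sides of (16) and (17) are below $55.043$ and $55.816$, while the right sides exceed $55.046$ and $55.826$. ∎

The next lemma says that any short steps beyond the allowance $\psi(T)$ are paid for by surplus.

**Lemma 7** Suppose that (H1) and (H2) hold, $\psi(T)\ge1$ and $\xi>0$. From any starting point, the window $W$ produced by BLOCK$(T,\xi)$ satisfies

$$\sigma(W)\ge\xi\big(m(W)-\psi(T)\big). \qquad (18)$$

Proof. We use induction on the depth of the recursion. If $T\le1/L$, then $\sigma(W)\ge0$ by Lemma 2 and $m(W)=1\le\psi(T)$, so (18) holds.

Let $T>1/L$. Every inner call has length at least $2\lambda$, and $\psi(2\lambda)=(LT)^\alpha>1$. The induction hypothesis therefore applies to all inner calls.

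The tolerance of each inner call is $\xi$ divided by the coefficient of its surplus in $S$. So an inner window $X$ of length $c\lambda$ contributes at least $\xi\big(m(X)-c^\alpha\psi(\lambda)\big)$ to $S$. The numbers $m(X)$ add up to $m(W)$, and $\psi(T)=165^\alpha\psi(\lambda)$.

If there is no repair, (16) gives

$$S\ge\xi\big(m(W)-\psi(T)\big)+0.14\,\xi\psi(\lambda).$$

In this case $\delta\ge-0.14\,\xi\psi(\lambda)$ by Step 3, and (18) follows from (15).

If there is a repair, (17) gives

$$S\ge\xi\big(m(W)-\psi(T)\big)-0.64\,\xi\psi(\lambda).$$

In this case $-\omega\delta>4.6\cdot0.14\,\xi\psi(\lambda)=0.644\,\xi\psi(\lambda)$ by Step 3, and (18) again follows from (15). ∎

**Theorem 8** Suppose that (H1) and (H2) hold. Let $D>0$ satisfy $D\ge\|x_0-x^*\|$, let $K\ge4$, and put

$$T=\frac{2}{165L}\Big(\frac K4\Big)^{1/\alpha},\qquad \xi=\frac{4D^2}{K}. \qquad (19)$$

Then BLOCK$(T,\xi)$, started at $x_0$, makes fewer than $K$ iterations. Its last iterate $x$ satisfies

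$$\|x-x^*\|^2+2T\big(f(x)-f^*\big)+T^2\|\nabla f(x)\|^2\le2D^2. \qquad (20)$$

In particular,

$$f(x)-f^*\le\frac{500\,LD^2}{K^{1.273}},\qquad \|\nabla f(x)\|\le\frac{700\,LD}{K^{1.273}}. \qquad (21)$$

Proof. We have $\psi(T)=K/4\ge1$ and $\xi\psi(T)=D^2$. The first three terms in (8) are nonnegative, so $\sigma(W)\le D^2$. Together with Lemma 7, this gives

$$\xi\,m(W)-D^2\le\sigma(W)\le D^2.$$

Hence $m(W)\le K/2$, and the number of iterations is $2m(W)-1<K$.

The same inequality gives $\sigma(W)\ge-D^2$, so (8) implies (20). Thus $f(x)-f^*\le D^2/T$ and $\|\nabla f(x)\|\le\sqrt2\,D/T$. Finally,

$$1/T=82.5\cdot4^{1/\alpha}LK^{-1/\alpha}\le483\,LK^{-1.273},$$

which proves (21). ∎

**Corollary 9** Suppose in addition that $f$ is $\mu$-strongly convex with $\mu>0$ known, and let $\kappa=L/\mu$. For $0<\varepsilon\le1/2$, successive calls of Algorithm 1 reach $\|x-x^*\|\le\varepsilon D$ in $O(\kappa^{0.7855}\log(1/\varepsilon))$ iterations of (3). One may take $D=\|g_0\|/\mu$ when $g_0\ne0$.

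Proof. Apply Theorem 8 with $K=4(247.5\,\kappa)^\alpha$, so that $T=3/\mu$. By strong convexity, the left side of (20) is at least

$$(1+\mu T+\mu^2T^2)\|x-x^*\|^2=13\|x-x^*\|^2.$$

Hence $\|x-x^*\|\le D/2$. Repeat from $x$ with $D/2$ in place of $D$. ∎

The bound $D$ is not needed if the method may return to $x_0$ and report its best point.

**Corollary 10** Suppose that (H1) and (H2) hold. If restarts from $x_0$ are allowed, then a total budget of $M$ iterations suffices to find a point with error $O(L\|x_0-x^*\|^2M^{-1.273})$, without knowledge of $\|x_0-x^*\|$.

Proof. Assume $g_0\ne0$ and let $d=\|x_0-x^*\|$. For $K\ge4$, take $T$ from (19), and let $I$ be the least nonnegative integer with $2^I\ge LT$. For $i=0,\dots,I$, run the method of Theorem 8 from $x_0$ with $D_i=2^i\|g_0\|/L$. Abandon any run that reaches $K$ iterations. Return the best of $x_0$ and the end points.

By (H2), $D_0\le d$. If $d\le D_I$, some $D_i$ lies in $[d,2d]$, and that run finishes with error at most $4d^2/T$. Otherwise $\|g_0\|\le D_I/T<d/T$, so $f_0-f^*\le\|g_0\|d\le d^2/T$.

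The error is therefore $O(Ld^2K^{-1/\alpha})$ after $O(K\log K)$ iterations. Choose $K$ of order $M/\log M$. Since $1/\alpha>1.273$, the logarithm is absorbed. ∎

Finally, the test in Step 3 can be replaced by a coin toss. The step sizes then do not depend on the function at all.

**Theorem 11** For every $L>0$ and every integer $K\ge4$ there is a probability distribution on schedules $(h_0,\dots,h_{K-1})\in[0,\infty)^K$ with the following property. For every fixed $f$ satisfying (H1) and (H2), and every $x_0$, iteration (3) gives

$$E\big[f(x_K)-f^*\big]\le\frac{500\,L\|x_0-x^*\|^2}{K^{1.273}},\qquad E\|g_K\|\le\frac{700\,L\|x_0-x^*\|}{K^{1.273}}.$$

Proof. Modify Algorithm 1 so that each call makes the repair with probability $p_0=1/(1+\omega)=777/4352$, independently of all other calls. The tolerance $\xi$ then plays no role. Note that $1-p_0=\omega p_0$.

We claim that, from any starting point and for $\psi(T)\ge1$,

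$$E\,\sigma(W)\ge0,\qquad E\,m(W)\le\psi(T). \qquad (22)$$

For $T\le1/L$ this follows from Lemma 2. For $T>1/L$ we use induction. Each inner call uses fresh coins, so it satisfies (22) conditionally on everything that precedes it. Its coefficient in $S$ is nonnegative and is determined before it starts. Hence $E\,S\ge0$.

The number $\delta$ is determined before the coin of the present call is tossed. So (15) gives

$$E\,\sigma(W)\ge E\,S+(1-p_0-\omega p_0)\,E\,\delta\ge0.$$

By Lemma 6,

$$E\,m(W)\le\psi(T)+p_0\,(0.64-0.14\,\omega)\,\psi(\lambda)\le\psi(T).$$

This proves (22).

Take $T$ from (19), and let $\Phi\ge0$ denote the left side of (20) at the end of $W$. By (8) and (22), $E\,\Phi\le\|x_0-x^*\|^2$. By Markov's inequality, the event $m(W)\le K/2$ has probability at least $1/2$. Therefore

$$E\big[\Phi\mid m(W)\le K/2\big]\le2\|x_0-x^*\|^2.$$

This event depends only on the coins. Draw the schedule conditionally on it and pad it with zero steps to $K$ entries. The two bounds now follow as in Theorem 8, using $E\|g_K\|\le(E\|g_K\|^2)^{1/2}$ for the second. ∎

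## 4. CONCLUSIONS

On convex functions with a Lipschitz gradient, a radius rule driven by weighted averages of past function values attains the exponent $1.273$. In view of the lower bound in [10], self-adaptation gives a better worst-case order than every deterministic nonnegative step size schedule fixed in advance. Randomization alone does so too, in expectation.

The bounds concern the final point of a run with a prescribed budget, and intermediate function values may be large. With the present constants, they overtake the silver bound only for astronomically large $K$. The lengths $30,12,25,1,2$ were chosen to keep the proof short, and we do not claim that $1.273$ is optimal. The best exponent for adaptive rules is not determined here. Nor do we know whether the silver exponent can be passed while every step satisfies a Wolfe curvature condition, as in [4].
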